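\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Excess Risk Bound for\\ Multi-label Learning with Missing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trace norm regularization lets a multi-label predictor share information between sparsely observed labels. Yu, Jain, Kar and Dhillon quantified this with an excess risk bound whose complexity term decays as $1/\sqrt{nL}$ for $n$ isotropic training points and $L$ labels. Their proof rests on a lengthy random matrix calculation. In this paper, we replace that calculation by a change of variables and Jensen's inequality. The resulting proof takes about a page. It gives explicit constants, allows non-uniform sampling of labels, and lowers the sample size requirement for isotropic data from order $L^2\log L$ to $L\log L$. The original proof also uses conditions on the dimensions that are absent from the statement of the theorem. We show separately that the statement is false without such conditions, and we determine, up to constants, the range in which it holds.
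\end{abstract}

\section{Introduction}
\label{sec:intro}

In multi-label learning one predicts $L$ binary labels from a feature vector $x\in\R^d$. When $L$ is large, each of the $n$ training points typically comes with only a few of its labels. Yu, Jain, Kar and Dhillon \cite{YJKD} analyzed empirical risk minimization (ERM) in this setting, over linear predictors $Z\in\R^{d\times L}$ of trace norm at most $\lambda$. Their main theorem \cite[Theorem 4]{YJKD} bounds the excess risk for sub-Gaussian features. For isotropic features its complexity term is of order $\lambda/\sqrt{nL}$, whereas the same analysis gives $\lambda/\sqrt n$ under a Frobenius norm constraint.

Standard arguments reduce the theorem to a bound on the spectral norm of a $d\times L$ random matrix, and this bound is where the work lies. The proof in \cite{YJKD} conditions on a good event for the label counts, passes from sub-Gaussian to sub-exponential norms, applies a Bernstein inequality, takes a union bound over a net, integrates the tail, and accounts for the bad event.

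In this paper we replace all of these steps by the deterministic inequality
\begin{equation}
\label{eq:intro}
e^{\norm{V}_2/4}\le 2^{d+L}\,\E_{u,v}\,e^{u^\top Vv},
\end{equation}
where $u$ and $v$ are independent and uniform in the unit balls, together with a one-line estimate of the largest label count. The reason for \eqref{eq:intro} is that a convex set contains every copy of itself obtained by shrinking towards one of its points. The only probabilistic results we quote for the upper bound are symmetrization, contraction and McDiarmid's inequality, all of which \cite{YJKD} also uses. We quote nothing from random matrix theory.

\medskip
{\bf Related Work.}
The reduction to a spectral norm is the usual method of Rademacher averages \cite{BM}, applied as in \cite{YJKD,MP}. Maurer and Pontil \cite{MP} treat multitask learning with bounded inputs and fixed sample sizes per task. Their bounds are dimension-free, but rely on operator concentration inequalities and contain a logarithmic term. Xu et al.\ \cite{XLTX} study the multi-label problem through local Rademacher complexities.

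The spectral norm bound for sub-Gaussian matrices (Lemma~\ref{lem:norm}) is classical, and three earlier arguments are close to ours. The textbook proof \cite[Section 4.4]{V} constructs and counts nets of two spheres, compares the norm with a maximum over the nets, and bounds that maximum. Zhivotovskiy \cite[Section 2.1]{Zh}, following the PAC-Bayesian method of Catoni and co-authors (e.g.\ \cite{CG}), avoids nets for sample covariance matrices by applying the variational formula for relative entropy to uniform measures on nested balls. Liu, Power and Chen \cite[Lemma 3.1]{LPC}, building on \cite{AT}, prove a version of \eqref{eq:intro} for spheres, with better constants, from an inequality for ratios of Bessel functions.

Our argument takes the averaged moment generating function from \cite{LPC} and the nested balls from \cite{Zh}. When the two are combined, neither Bessel functions nor the variational formula is needed. Shrinking a convex set towards an optimizer is also the device in Blum and Kalai's analysis of universal portfolios \cite{BK}. Our contribution is the short proof of the risk bound that these ideas yield, and the determination of its range of validity.

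\medskip
{\bf Paper Organization.}
Section~\ref{sec:formulation} fixes the model and Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion} concludes. The lower bounds are in Appendix~\ref{app:lower}; no upper bound depends on them.

\section{Problem Formulation}
\label{sec:formulation}

Let $(x,y)$ be a random element of $\R^d\times\{0,1\}^L$. We assume that the features are sub-Gaussian, i.e.\ for some $\eta>0$,
\begin{equation}
\label{eq:subg}
\E\, e^{\ip{u}{x}}\le e^{\eta^2\norm{u}_2^2/2}\qquad\text{for all }u\in\R^d,
\end{equation}
and we write
\[
\sigma_1=\norm{\E\, xx^\top}_2,\qquad \Sigma=\E\norm{x}_2^2>0,\qquad \kappa=\frac{d(\eta^2+\sigma_1)}{\Sigma}.
\]
For matrices, $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_\tr$ denote the spectral, Frobenius and trace norms. Logarithms are natural.

The vector $y$ is revealed at $s$ positions $(l^1,\dots,l^s)$, chosen independently of $(x,y)$. Each position has law $p=(p_1,\dots,p_L)$, and we put $P=\max_l p_l$. The positions may depend on one another, so uniform sampling with or without replacement is the case $P=1/L$. The training set consists of $n$ independent repetitions of this experiment, indexed by $i$.

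We use the conventions of the proof in \cite[Appendix B]{YJKD}. Features are normalized to $\bar x=x/\sqrt\Sigma$, and the prediction for label $l$ is $\ip{Z_l}{\bar x}$, where $Z_l$ is the $l$th column of $Z$. The losses $\ell_l(\cdot,\cdot)$ take values in an interval of length $B$ and are $C$-Lipschitz in the prediction. They need not be convex. With $l\sim p$ independent of $(x,y)$, the population and empirical risks are
\[
\cL(Z)=\E\,\ell_l\big(y^l,\ip{Z_l}{\bar x}\big),\qquad
\hat\cL(Z)=\frac1{ns}\sum_{i=1}^n\sum_{j=1}^s\ell_{l_i^j}\big(y_i^{l_i^j},\ip{Z_{l_i^j}}{\bar x_i}\big).
\]
Let $\hat Z$ and $Z^*$ minimize $\hat\cL$ and $\cL$, respectively, over $\cZ=\{Z:\norm{Z}_\tr\le\lambda\}$. The excess risk of $Z$ is $\cE(Z)=\cL(Z)-\cL(Z^*)$.

In \cite{YJKD} the empirical loss is summed over the $s$ positions instead of averaged, and the bounds carry a factor $s$. The minimizer is the same, and multiplying our bounds by $s$ gives the bounds for the summed risk.

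\section{Generalization Error Bounds}
\label{sec:bounds}

We first state a bound that holds for all $n$, $d$ and $L$.

\begin{thm}
\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\hat Z)\le\frac{2C\lambda}{\sqrt n}\,
\min\left\{1,\ 6\eta\sqrt{\frac{d+L}{\Sigma}\Big(P+\frac{\log L}{n}\Big)}\right\}
+B\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{thm}

The proof is in Section~\ref{sec:proof}. The main theorem of \cite{YJKD} and its non-uniform version \cite[Theorem 6]{YJKD} follow at once.

\begin{cor}
\label{cor:main}
Suppose that (a) $d\ge L$ and $nP\ge\log L$, or (b) $\kappa P\ge1$, or (c) $n\le d$. Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:target}
\cE(\hat Z)\le24\,C\lambda\sqrt{\frac{dP(\eta^2+\sigma_1)}{n\Sigma}}+B\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{equation}
For standard normal features and uniformly sampled labels, the first term equals $24\,C\lambda\sqrt{2/(nL)}$.
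\end{cor}

\begin{proof}
Under (a) we have $(d+L)(P+n^{-1}\log L)\le4dP$, and we use the second entry of the minimum in Theorem~\ref{thm:main}. Under (b) we use the first entry. For (c), every $Z\in\cZ$ satisfies
\begin{equation}
\label{eq:trivial}
|\cL(Z)-\cL(0)|\le C\Big(\sum_l p_l\,\E\ip{Z_l}{\bar x}^2\Big)^{1/2}
\le C\norm{Z}_F\sqrt{P\sigma_1/\Sigma}\le C\lambda\sqrt{\kappa P/d},
\end{equation}
so $\cE(\hat Z)\le2C\lambda\sqrt{\kappa P/n}$. Standard normal features have $\eta=\sigma_1=1$ and $\Sigma=d$.
\end{proof}

The statements in \cite{YJKD} list no conditions on $n$, $d$ and $L$, but their proof \cite[Appendix B.4]{YJKD} assumes
\[
d\ge L\qquad\text{and}\qquad n>\frac{1}{2(\min_l p_l)^2}\log\frac{L}{\kappa P}.
\]
Corollary~\ref{cor:main} covers all of this range. Indeed, if (b) fails, these assumptions give $n>\frac12L^2\log L\ge L\log L$, and then (a) holds because $P\ge1/L$.

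Some condition is unavoidable. For instance, when $d=1$, $n=L$ and $\lambda=\sqrt L$, the excess risk can stay bounded away from zero while the right side of \eqref{eq:target} tends to zero (Claim~\ref{claim:dim}). In fact, for uniform sampling, conditions (a) and (c) describe up to constants all the dimensions in which the bound holds for every distribution.

\begin{thm}
\label{thm:range}
Suppose labels are sampled uniformly, and let $\cT$ be a set of triples $(n,d,L)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $c$ such that, for every instance of the model with $(n,d,L)\in\cT$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\hat Z)\le c\left(C\lambda\sqrt{\frac{\kappa}{nL}}+B\sqrt{\frac{\log(1/\delta)}{n}}\right).
\]
\item[(ii)] The quantity $\min\big\{\frac nd,\ \max\{\frac Ld,\frac{L\log L}{n}\}\big\}$ is bounded on $\cT$.
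\end{enumerate}
\end{thm}

That (ii) implies (i) is immediate from \eqref{eq:trivial} and Theorem~\ref{thm:main}. The converse is proved in Appendix~\ref{app:lower}.

\section{Analyzing the Empirical Risk Minimizer}
\label{sec:proof}

We prove Theorem~\ref{thm:main} in three steps. Step 1 reduces the excess risk to the expected spectral norm of a random matrix. Step 2 bounds the spectral norm of any sub-Gaussian matrix. Step 3 estimates the sub-Gaussian parameter of the matrix from Step 1.

\subsection{Step 1: Bounding Excess Risk by a Spectral Norm}

We use two textbook facts. In both, $\omega,\omega_1,\dots,\omega_n$ are i.i.d., and the $\epsilon_i$ are independent uniform signs, independent of everything else.

\emph{Symmetrization and contraction} \cite[Lemmas 26.2 and 26.9]{SB}. Let $f_Z(\omega)=\psi_\omega(\ip{Z}{a(\omega)})$, where $a(\omega)$ is an integrable random matrix and the functions $\psi_\omega:\R\to\R$ are uniformly bounded and $C$-Lipschitz. For every compact set $\cS$ of matrices,
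\[
\E\sup_{Z\in\cS}\Big(\E f_Z(\omega)-\frac1n\sum_if_Z(\omega_i)\Big)\le\frac{2C}{n}\,\E\sup_{Z\in\cS}\sum_i\epsilon_i\ip{Z}{a(\omega_i)}.
\]

\emph{McDiarmid's inequality} \cite{McD}. If changing one argument changes $\Phi(\omega_1,\dots,\omega_n)$ by at most $b$, then $\Prob[\Phi-\E\Phi\ge t]\le e^{-2t^2/(nb^2)}$ for all $t>0$.

\medskip
Write $l_i=l_i^1$, let $e_l$ denote the standard basis vectors, and define
\[
V=\sum_{i=1}^n\epsilon_i\,x_ie_{l_i}^\top\in\R^{d\times L}.
\]
The function $\hat\cL$ is an average of $s$ identically distributed empirical risks, each using one label per point. The supremum of an average is at most the average of the suprema, so the first fact gives
\begin{equation}
\label{eq:rad}
\E\sup_{Z\in\cS}(\cL-\hat\cL)(Z)\le\frac{2C}{n\sqrt\Sigma}\,\E\sup_{Z\in\cS}\ip ZV.
\end{equation}
For $\cS=\cZ$, the last supremum is $\lambda\norm V_2$.

Since $\hat\cL(\hat Z)\le\hat\cL(Z^*)$, the excess risk is at most $\Phi=\sup_{Z\in\cZ}(\cL-\hat\cL)(Z)-(\cL-\hat\cL)(Z^*)$. The subtracted term has mean zero, and changing one training point changes $\Phi$ by at most $2B/n$. Hence, with probability at least $1-\delta$,
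\begin{equation}
\label{eq:reduction}
\cE(\hat Z)\le\frac{2C\lambda}{n\sqrt\Sigma}\,\E\norm V_2+B\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{equation}

\subsection{Step 2: Bounding the Spectral Norm by an Average}

Let $K$ be the product of the Euclidean unit balls of $\R^d$ and $\R^L$.

\begin{lem}
\label{lem:norm}
Let $\tau>0$, and let $W$ be a random $d\times L$ matrix with $\E\,e^{t\,u^\top Wv}\le e^{t^2\tau^2/2}$ for all $t>0$ and $(u,v)\in K$. Then $\E\norm W_2\le4\tau\sqrt{2(d+L)\log2}$.
\end{lem}

\begin{proof}
Fix $W$ and choose $(a,b)\in K$ with $a^\top Wb=\norm W_2$. The map $(u,v)\mapsto(\frac{u+a}2,\frac{v+b}2)$ sends $K$ into itself and multiplies volumes by $2^{-(d+L)}$. So, for $(u,v)$ uniform on $K$,
\[
2^{d+L}\,\E_{u,v}\,e^{t\,u^\top Wv}\ \ge\ \E_{u,v}\,e^{t(u+a)^\top W(v+b)/4}\ \ge\ e^{t\norm W_2/4}.
\]
The second step is Jensen's inequality, as $u$ and $v$ are independent and centered. Taking the expectation over $W$ and using Jensen's inequality again, we get $\frac t4\,\E\norm W_2\le(d+L)\log2+t^2\tau^2/2$. Now choose $t=\sqrt{2(d+L)\log2}\,/\tau$.
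\end{proof}

\subsection{Step 3: Estimating the Label Counts}

Let $n_l=|\{i:l_i=l\}|$ and $N=\max_ln_l$. Condition on the positions $l_i$ and the signs $\epsilon_i$. For $(u,v)\in K$, independence and \eqref{eq:subg} give
\[
\E_x\,e^{t\,u^\top Vv}=\prod_i\E_x\,e^{t\epsilon_iv_{l_i}\ip u{x_i}}
\le\exp\Big(\frac{t^2\eta^2}2\sum_ln_lv_l^2\Big)\le e^{t^2\eta^2N/2}.
\]
We apply Lemma~\ref{lem:norm} with $\tau=\eta\sqrt N$ and then remove the conditioning, using $\E\sqrt N\le\sqrt{\E N}$:
\begin{equation}
\label{eq:VN}
\E\norm V_2\le4\eta\sqrt{2(d+L)(\log2)\,\E N}.
\end{equation}
Each $n_l$ is binomial, so
\[
2^{\E N}\le\E\,2^N\le\sum_l\E\,2^{n_l}=\sum_l(1+p_l)^n\le Le^{nP}.
\]
Therefore $\E\norm V_2\le6\eta\sqrt{(d+L)(nP+\log L)}$. We also have $\E\norm V_2\le(\E\norm V_F^2)^{1/2}=\sqrt{n\Sigma}$. Substituting the smaller of these two bounds into \eqref{eq:reduction} proves Theorem~\ref{thm:main}.\qed

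\section{Conclusion}
\label{sec:conclusion}

We derived the excess risk bound of Yu, Jain, Kar and Dhillon by averaging a moment generating function over two balls. The pattern of missing labels enters only through the expected largest label count, so no good event has to be isolated and the argument works for all $n$, $d$ and $L$. The lower bounds below identify two obstructions outside the range of Corollary~\ref{cor:main}. The first applies to every learning algorithm. The second is proved only for ERM, and it would be interesting to know whether giving less weight to frequently observed labels removes it.

\appendix

\section{Lower Bounds on the Excess Risk}
\label{app:lower}

In this section we finish the proof of Theorem~\ref{thm:range}. If (ii) fails, then $\cT$ contains a sequence along which $n/d\to\infty$ and one of the following holds:
\begin{enumerate}
\item $L/d\to\infty$;
\item $L/d$ is bounded and $n=o(L\log L)$.
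\end{enumerate}
We show that (i) fails in each case, with $s=1$ and $\delta=1/10$.

Both cases use the same family of instances. We code labels as $\pm1$ and take the loss $\ell(y,t)=-y\varphi(t)$, where $\varphi$ clips $t$ to $[-1,1]$. The features are uniform on $\{\pm1\}^d$. Thus $B=2$, $C=1$, $\eta=\sigma_1=1$, $\Sigma=d$ and $\kappa=2$. Given $w\in\{\pm1\}^L$ and $\gamma\in(0,1]$, we set $y^l=\xi w_lx^1$, where $x^1$ is the first coordinate of $x$ and $\xi$ is an independent sign with mean $\gamma$.

We write $\mu=n/L$ and $r_i=y_i^{l_i}$, and work with the gains $G=-\cL$ and $\hat G=-\hat\cL$. We have
\begin{equation}
\label{eq:gain}
G(Z)=\frac\gamma L\sum_lw_lg_l(Z),\qquad g_l(Z)=\E\big[x^1\varphi(\ip{Z_l}{\bar x})\big],\qquad |g_l(Z)|\le\min\Big\{1,\frac{|Z_{1l}|}{\sqrt d}\Big\}.
\end{equation}
The last bound follows by averaging over $x^1$ first, since $\varphi$ is $1$-Lipschitz.

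\subsection{Lower Bound with Few Features}

Here we use Assouad's method \cite{As} of averaging over $w$.

\begin{claim}
\label{claim:dim}
Let $\lambda=\sqrt{dL}$ and $\gamma=\frac16\min\{1,\mu^{-1/2}\}$. For every learning algorithm there is a $w$ such that its output $\hat Z$ satisfies $\cE(\hat Z)\ge\gamma/4$ with probability at least $1/8$.
\end{claim}

With this $\lambda$, the bound in (i) is $O(\sqrt{d/n})$. This is $o(\gamma)$ in the first case, so (i) fails there.

\begin{proof}
By \eqref{eq:gain}, $|G|\le\gamma$, and the matrix $\sqrt d\,e_1w^\top\in\cZ$ has gain $\gamma$. Draw $w$ uniformly and let $T_l=\sum_{i:l_i=l}r_ix_i^1$. Given the training set, the odds for $w_l=1$ are $(\frac{1+\gamma}{1-\gamma})^{T_l}$. The conditional mean of $w_l$ is therefore $\tanh(T_l\operatorname{artanh}\gamma)$, which is at most $2\gamma|T_l|$ in absolute value. Since $\E T_l^2\le\mu+\gamma^2\mu^2\le2\mu$, we obtain
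\[
\E\big[w_lg_l(\hat Z)\big]\le2\gamma\sqrt{2\mu}\le\tfrac12.
\]
Hence $\E\,\cE(\hat Z)\ge\gamma/2$ for some fixed $w$. As $0\le\cE\le2\gamma$, the claim follows.
\end{proof}

\subsection{Lower Bound with Few Observations per Label}

\begin{claim}
\label{claim:load}
Consider a sequence along which $n/d\to\infty$, $L/d$ is bounded and $n=o(L\log L)$. There is a $\theta>0$ with the following property. Fix any $A>0$, and let $\lambda=\sqrt L$, $w=(1,\dots,1)$ and $\gamma=A\sqrt{d/n}$, which is eventually at most $1$. Then, with probability at least $3/4-o(1)$, every empirical risk minimizer satisfies $\cE(\hat Z)\ge\theta^2A/(2\sqrt n)$.
\end{claim}

With this $\lambda$, the bound in (i) is $O(1/\sqrt n)$. Since $A$ is arbitrary, (i) fails in the second case too. The idea of the proof is that ERM spends a fixed fraction of its trace norm on memorizing the most frequently observed labels.

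\begin{proof}
The hypotheses give $\mu\to\infty$, $\mu=o(\log L)$ and $L\to\infty$.

\medskip
\emph{Predictors with small excess risk.}
Write $Z=Z'+Z''$, where $Z'$ keeps the first row of $Z$ and $Z''$ keeps the others. Then $\norm{Z'}_F^2+\norm{Z''}_\tr^2\le\norm Z_\tr^2$. To see this, take matrices $U',U''$ of spectral norm at most $1$, supported on the respective rows, with $\ip{Z'}{U'}=\norm{Z'}_F$ and $\ip{Z''}{U''}=\norm{Z''}_\tr$. Pair $Z$ with $\alpha U'+\beta U''$, which has spectral norm at most $1$ whenever $\alpha^2+\beta^2=1$, and optimize over $\alpha,\beta$.

By \eqref{eq:gain}, $G(Z)\le(A/\sqrt n)\norm{Z'}_F/\lambda$, and $e_1w^\top\in\cZ$ has gain $A/\sqrt n$. So, for $\theta\in(0,1)$, every predictor in $\cZ$ outside
\[
\cS=\{Z\in\cZ:\norm{Z''}_\tr\le\theta\lambda\}
\]
has excess risk at least $(1-\sqrt{1-\theta^2})A/\sqrt n\ge\theta^2A/(2\sqrt n)$. It remains to show that $\cS$ is unlikely to contain an empirical risk minimizer.

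\medskip
\emph{Label counts.}
Let $q(k)=\Prob[n_1\ge k]$, and let $M$ be the largest integer with $q(M)\ge L^{-1/3}$. From $q(M)\le2^{-M}e^\mu$ we get $M=O(\log L)$. For any fixed $a\ge1$ and $k=\lceil a\mu\rceil$,
\[
q(k)\ge\binom nkL^{-k}(1-1/L)^n\ge(\mu/k)^ke^{-2\mu}=L^{-o(1)},
\]
so $M/\mu\to\infty$. Consequently $\Delta:=\sqrt{LM}/n$ satisfies $1/\sqrt n=o(\Delta)$.

Stopping at the $j$th occurrence of label $1$ shows that $q(j+k)\le q(j)q(k)$. Hence $\Prob[N\ge7(M+1)]\le L\cdot L^{-7/3}=o(1/n)$. It follows that $N\le8M$ with probability $1-o(1)$ and, as $N\le n$, that $\E N\le8M$ eventually.

The number of labels with $n_l\ge M$ has mean at least $L^{2/3}$, and changing one $l_i$ changes it by at most $1$. Since $n=o(L^{4/3})$, McDiarmid's inequality shows that this number is at least $\sqrt L$ with probability $1-o(1)$.

\medskip
\emph{A predictor with large empirical gain.}
For $i\ne j$, the inner product $\ip{\bar x_i}{\bar x_j}$ is an average of $d$ independent signs. All these inner products are therefore at most $1/(16M)$ in absolute value, except with probability at most $n^2e^{-d/(512M^2)}=o(1)$. On the intersection of the three events above, choose $\lfloor\sqrt L\rfloor$ labels with $M\le n_l\le8M$. For these labels set
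\[
Z^\circ_l=\frac1{\sqrt{2n_l}}\sum_{i:l_i=l}r_i\bar x_i,
\]
and let the other columns be zero. Each column has norm at most $1$, so $Z^\circ\in\cZ$. Each point $i$ with a chosen label $l$ has $r_i\ip{Z_l^\circ}{\bar x_i}\ge1/\sqrt{8n_l}$, and all other points contribute zero gain. Thus, for large $L$,
\[
\hat G(Z^\circ)\ge\frac{\lfloor\sqrt L\rfloor}{n}\sqrt{M/8}\ge\frac\Delta3.
\]

\emph{Empirical gain on $\cS$.}
The first row of $V$ has expected norm at most $\sqrt n$, and \eqref{eq:VN} gives $\E\norm V_2=O(\sqrt{dM})$. By \eqref{eq:rad},
\[
\E\sup_{Z\in\cS}\hat G(Z)\le\frac A{\sqrt n}+\frac{2\lambda}{n\sqrt d}\big(\sqrt n+\theta\,\E\norm V_2\big)\le(c'\theta+o(1))\Delta,
\]
where $c'\ge1$ depends only on the bound on $L/d$. Take $\theta=1/(12c')$. The supremum is nonnegative because $0\in\cS$. By Markov's inequality, it is less than $\Delta/3$ with probability at least $3/4-o(1)$. So, with probability at least $3/4-o(1)$, the predictor $Z^\circ$ has strictly smaller empirical risk than every member of $\cS$.
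\end{proof}

\end{document}
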